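# The Exact Sample Exponent of Gaussian Mixture Models with Malicious Noise, as a Function of the Mixing Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a polynomial-time algorithm needs to estimate a mixture of $k$ Gaussians in $\mathbb R^n$ with a common unknown covariance, when malicious noise is lighter than every component. We attach an integer $d(w)$ to each vector $w$ of mixing coefficients. We give an algorithm that uses $\tilde O(n^{d(w)})$ samples, whatever the separation and the condition number. For almost every $w$, efficient statistical query algorithms need $n^{d(w)-o(1)}$ samples, although $O(n)$ suffice with unlimited time. For two Gaussians, $d(w)$ can be read off a nested family of convex regions given by Hermite quadrature. It equals 2 when one component has more than two thirds of the mass, and its largest value is 11.

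## 1 Introduction

Efficient robust estimation began with a single Gaussian [2, 3] and now covers mixtures of a fixed number of Gaussians under sufficiently small noise [4, 5]. Much less is known about the power of the dimension $n$ in the sample size. Let $w_k$ be the smallest mixing coefficient. List decoding handles any noise level with $n^{\mathrm{poly}(1/w_k)}$ samples [6]. For separated components with a common covariance and noise far below $w_k$, $n^{O(\log(1/w_k))}$ samples suffice [7]. Statistical query (SQ) lower bounds are $n^{\Omega(k)}$ for specially chosen coefficients [8] and $n^{\Omega(\log k)}$ for equal ones [9]. For two balanced components without noise, [10] gives an $\tilde O(n^2)$-sample algorithm and evidence of its optimality.

Xu and Marecek [1] posed the following problem for $k=2$.

**Definition 1 (Estimation in Noisy $k$-GMM).** Each of $m$ points in $\mathbb R^n$ independently receives label $j\in\{1,\dots,k+1\}$ with probability $w_j$. Points with label $j\le k$ are drawn from $N(\mu_j,\Sigma)$, where $\Sigma\succ0$. An adversary inspects them and chooses the remaining points. Given the unlabelled points, estimate the means and $\Sigma$.

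An estimate is *$C$-accurate* if $C^{-1}\Sigma\preceq\hat\Sigma\preceq C\Sigma$ and the sets $\{\hat\mu_j\}_{j\le k}$ and $\{\mu_j\}_{j\le k}$ are within Hausdorff distance $C$ in the Mahalanobis norm $\|\Sigma^{-1/2}\cdot\|$. We fix $k\ge2$ and $w=(w_1,\dots,w_k)$, and extend the standing assumption of [1]:

**Assumption 1.** $w_1\ge\dots\ge w_k>w_{k+1}>0$.

The sample bound in [1] is $\tilde O(n^2)$, under further conditions on the separation and on the condition number of $\Sigma$. Its authors observe that their algorithm does best when the coefficients are very unequal. We ask whether this is a feature of the problem itself: *under Assumption 1 alone, how does the exponent of $n$ depend on the mixing coefficients?*

An example shows why it should. The ten-node Gauss–Hermite rule shares 19 moments with $N(0,1)$, and its two central nodes have weight $0.3446$ each. Regard these two nodes as very thin Gaussians and the other eight as noise. The noise has weight $0.3107$, so Assumption 1 holds. Planted along an unknown direction, this mixture is invisible to low moments.

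Our contributions are the following.

- For every $k$ and almost every $w$, we determine the exponent exactly, by an algorithm and a matching SQ lower bound (Theorem 3.1).
- For $k=2$, we compute it through a convexity theorem for Hermite quadrature (Theorem 3.2). In the worst case, the problem of [1] has exponent 11.
- We show that approximate knowledge of $w$ suffices (Proposition 4.1).

## 2 The Algorithm

Write $\sigma(v)=(v^T\Sigma v)^{1/2}$. A known routine, LISTCOV, finds coordinates in which $\|\Sigma-I\|_F=O(1)$. A few *thin* directions, with $\sigma(v)\ll\|v\|$, may remain, and the components can hide in them. Algorithm 1 finds and stretches these directions until none is left.

A proposed direction is easy to check. Put $\bar w=(w_k+w_{k+1})/2$ and $w_*=(w_k-w_{k+1})/2$. Let $\hat\sigma(v)$ be $2/w_*$ times the length of the shortest interval containing at least $\bar wm$ of the numbers $\langle v,x_i\rangle$. We will see that $\hat\sigma$ is within a constant factor of $\sigma$.

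> **Algorithm 1: Estimation in Noisy $k$-GMM**
>
> **Input:** $X=\{x_1,\dots,x_m\}$, $w$, and $L\ge1$ with $\Sigma\succeq2^{-L}I$ and $\|x_i\|\le2^L$.
>
> 1. For each $H\in\mathrm{LISTCOV}(X)$, set $M=0$ and repeat at most $CnL$ times:
>    - Let $A=(I+M)^{1/2}H^{-1/2}$.
>    - If some $e\in\mathrm{THIN}(AX)$ has $\hat\sigma(A^Te)\le\theta$, let $v=(I+M)^{1/2}e$ and replace $M$ by $\frac12(M+\theta^{-2}vv^T)$.
>    - Otherwise, record the candidate $(A^TA)^{-1}$ and go to the next $H$.
> 2. Select $\hat\Sigma$ among the candidates and compute $\hat\mu_1,\dots,\hat\mu_k$, as in Appendix A.

The main step is THIN. It reweights the points in a slab so that their moments are dominated by those of a polynomial perturbation $g$ of the Gaussian density. It then collects the directions on which $g$ depends. Below, $Z$ is a standard Gaussian of the appropriate dimension and $d=d(w)$ is defined in Section 3. All tuning parameters depend only on $w$.

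> **Algorithm 2: THIN**
>
> 1. Let $V$ be spanned by $\mathrm{LISTMEAN}(X)$ and one non-zero vector.
> 2. Repeat $T$ times:
>    - Take a $\zeta$-net of the unit sphere of $V$. Let $z_i$ be the projection of $x_i$ onto $V^\perp$.
>    - For each $e$ in the net and each integer $t$, let $S=\{i:t\ell\le\langle e,x_i\rangle<(t+1)\ell\}$. If $|S|\ge\tau m$, minimise $\sum_if_i^2$ over probability vectors $f$ on $S$ and polynomials $g$ on $V^\perp$ of degree at most $2d$, subject to
> $$\mathbb Eg(Z)\le1+\gamma,\qquad\mathbb Eg(Z)^2\le\Gamma^2,\qquad\sum_{i\in S}f_i\,p(z_i)^2\le\mathbb E[g(Z)p(Z)^2]\ \text{ whenever }\deg p\le d.\tag{1}$$
>    - For each feasible program, collect the eigenvectors of $W=\mathbb E[\nabla g(Z)\nabla g(Z)^T]$ with eigenvalue at least $\eta/2$. At the end of the round, add them all to $V$.
> 3. Return the union of the nets.

Problem (1) is a semidefinite program of size $\mathrm{poly}(m)$. We count arithmetic operations on reals and, as is customary, treat eigenvalue problems and semidefinite programs as exactly solvable in polynomial time.

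## 3 The Sample Complexity

Let $\phi$ be the standard normal density, let $h_l=\mathrm{He}_l/\sqrt{l!}$ be the orthonormal Hermite polynomials, and let $\mathbf h=(h_0,\dots,h_d)^T$. For masses $\pi\in\mathbb R_+^k$ at positions $s\in\mathbb R^k$, put
$$\rho_d(\pi,s)=\max_{\deg p\le d,\ \mathbb Ep(Z)^2=1}\ \sum_j\pi_jp(s_j)^2=\Big\|\sum_j\pi_j\mathbf h(s_j)\mathbf h(s_j)^T\Big\|.$$
This is the least multiple of $N(0,1)$ that dominates the atoms on squares of polynomials of degree at most $d$. Define
$$\Phi_d(w)=\inf_{a,\nu\in\mathbb R^k,\ \beta\in\mathbb R}\int\rho_d\Big(\big(w_j\phi(y-\nu_j)\big)_j,\ (a_j+\beta y)_j\Big)\,dy,\qquad d(w)=\min\{d:\Phi_d(w)>1\}.\tag{2}$$
Here $y$ stands for a coordinate that the algorithm has already found.

The function $\Phi_d$ is non-decreasing in $d$ and in $w$, and homogeneous of degree one in $w$. Take $\nu=0$, $\beta=0$, and $a$ with weighted mean 0 and variance 1. This gives $\Phi_1(w)\le1-w_{k+1}$, so $d(w)\ge2$. Appendix F shows that $d(w)$ is finite. We call $w$ *generic* if $\Phi_{d(w)-1}(w)<1$. By homogeneity, almost every $w$ is generic.

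An *SQ algorithm with sample size $m$* asks for expectations of functions $\psi:\mathbb R^n\to[-1,1]$ and receives each with an adversarial error of at most $m^{-1/2}$.

**Theorem 3.1 (Sample Exponent of Noisy $k$-GMM).** *Let $w$ satisfy Assumption 1 and let $d=d(w)$. There is $C=C(w)$ such that the following hold for large $n$.*

1. *With $m=\lceil Cn^d\log^5n\rceil$, Algorithm 1 runs in time $L\cdot\mathrm{poly}(m)$ and is $C$-accurate with probability at least $0.99$.*
2. *Let $w$ be generic, and fix $C'\ge1$ and $\epsilon\in(0,1)$. There is $c>0$ such that every SQ algorithm with sample size $n^{d-\epsilon}$ and at most $\exp(n^c)$ queries is, on some instance, $C'$-accurate with probability $o(1)$.*
3. *With unlimited time, $Cn$ samples suffice for $C$-accuracy with probability at least $0.99$.*

For two components, (2) can be solved. Let $\omega_d(x)=1/\|\mathbf h(x)\|^2$ be the Christoffel function. Call $(a,b)$ a *central pair* if $a\le0\le b$ are consecutive zeros of $\mathrm{He}_d$, or of $\mathrm{He}_{d+1}-t\,\mathrm{He}_d$ for some real $t$. Put
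$$\mathcal R_d=\bigcup_{(a,b)\text{ central}}[0,\omega_d(a)]\times[0,\omega_d(b)].$$

**Theorem 3.2 (Noisy 2-GMM).** *Let $k=2$. For every $d\ge2$, the region $\mathcal R_d$ is convex and $\Phi_d(w)=\min\{t:w\in t\mathcal R_d\}$. Hence $d(w)$ is the least $d\ge2$ with $w\notin\mathcal R_d$. Under Assumption 1:*

- *$d(w)=2$ whenever $w_1>2/3$;*
- *$d(w)\le11$, with equality on a non-empty open set;*
- *the lower bound of Theorem 3.1 holds for estimating the means alone, even when the separation $\lambda=\|\Sigma^{-1/2}(\mu_1-\mu_2)\|^2$ is an arbitrarily large constant.*

### 3.1 Main Ideas of the Proof

Full proofs are in the appendices. We use two earlier results, both with $\alpha=w_k/2$.

**Lemma 3.3 (LISTCOV; [11, Theorem 1.2]).** *Fix $\alpha\in(0,1/2)$. Suppose that $m\ge C_\alpha n^2\log^5n$, that at least $\alpha m$ points are independent samples from $N(\mu,\Sigma)$ with $\Sigma\succ0$, and that the rest are adversarial. A polynomial-time algorithm returns $O_\alpha(1)$ second-moment matrices of subsets of the points. With probability $0.999$, one of them satisfies $\|H^{-1/2}\Sigma H^{-1/2}-I\|_F\le B_0=O_\alpha(1)$.*

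**Lemma 3.4 (LISTMEAN; [12, Theorem 3.3]).** *Fix $\alpha\in(0,1/2)$. Given $m$ points, a polynomial-time algorithm returns $O_\alpha(1)$ vectors. Every subset of at least $\alpha m$ points with empirical covariance at most $I$ has its mean within $O_\alpha(1)$ of one of them.*

We discard singular outputs of LISTCOV. We call LISTMEAN when $\|\Sigma\|=O(1)$, after rescaling by a constant.

**Notation.** Let $G_j$ be the set of indices with label $j$, and let $\mathbb E_j$ and $\Pr_j$ refer to $N(\mu_j,\Sigma)$. A *cell* is an intersection of at most $k$ sets $\{x:\langle v,x\rangle\in J\}$, where each $J$ is a possibly unbounded interval. The sample is *$(d,\delta)$-regular* if, for all $j\le k$, all cells $E$ and all polynomials $p$ on $\mathbb R^n$ of degree at most $d$,
$$\Big|\frac1m\sum_{i\in G_j}1_E(x_i)p(x_i)^2-w_j\mathbb E_j[1_Ep^2]\Big|\le\delta\,\mathbb E_j[p^2].\tag{3}$$
Regularity is preserved by invertible linear maps, so one sample serves all iterations. Implied constants may depend on $w$.

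**Lemma 3.5 (Regularity).** *Fix $\delta>0$ and $d\ge1$, and let $C$ and $n$ be large. With probability $0.999$, a sample of size $\lceil Cn^d\log^5n\rceil$ is $(d,\delta)$-regular. With the same probability, a sample of size $\lceil Cn\rceil$ is $(0,\delta)$-regular.*

**Lemma 3.6 (Finding a Thin Direction).** *Suppose $\Phi_d(w)>1$, and fix $B_1$ and $\epsilon\in(0,1)$. There are constants $\sigma_0,\delta>0$ and parameters for THIN with the following property. If the sample is $(d,\delta)$-regular, $\|\Sigma-I\|_F\le B_1$, and some unit vector $u$ has $\sigma(u)\le\sigma_0$, then THIN returns $O(1)$ unit vectors, one of which has $\sigma(e)\le\epsilon$.*

**Proof Sketch of Lemma 3.6.** Let $\bar u$ be the direction of the part of $u$ orthogonal to $V$. Within a narrow slab, each component is nearly an atom along $\bar u$. Since $\Phi_d(w)>1$, in some slab these atoms are too heavy to be dominated by $N(0,1)$. Each component on its own is feasible for (1), which forces the minimum-norm solution to give every component its full mass. So $g$ must depend on $\bar u$, and $V$ moves closer to $u$ by a constant factor.

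**Proof Sketch of Theorem 3.1.** Each stretch increases $\log\det(I+M)$ by at least 1 and preserves the Frobenius bound, so Algorithm 1 stops with no thin direction left. Conversely, if $\Phi_{d-1}(w)<1$, the noise can make a hidden coordinate match $2d-1$ Gaussian moments conditionally on every value of $y$.

**Remark 1.** Several ingredients come from earlier work. Minimum-norm weights are used for list decoding in [13, 14]. The matrix $W$ is used for dimension reduction in [15]. Growing a subspace through conditional moments, with lower bounds from conditional moment matching, appears for multi-index models in [16]. The update of $M$ is modelled on [17], and hidden-direction instances are due to [8]. The Christoffel function classically bounds the mass of one atom given moments; see [19] for a recent use in robust learning.

**Remark 2.** Constant error is the right order, since a fixed fraction of noise can conceal a constant shift of a mean. When all pairwise separations exceed a large constant $\lambda$, the bisectors of the $\hat\mu_j$ in the metric of $\hat\Sigma$ lie at Mahalanobis distance $\Omega(\sqrt\lambda)$ from the corresponding means. The estimate then classifies a fresh Gaussian point with error probability $e^{-\Omega(\lambda)}$.

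## 4 Sensitivity

Algorithm 1 takes $w$ as input. A small error in this input does not change the exponent.

**Proposition 4.1.** *Let $d=d(w)$. Suppose that $e^{-t}\le w_j'/w_j\le e^t$ for all $j\le k$, that $\Phi_d(w)>e^{2t}$, and that $e^{-2t}w$ satisfies Assumption 1. Then Algorithm 1 with input $e^{-t}w'$, sorted, satisfies part 1 of Theorem 3.1 with the same $d$ and a possibly different $C$.*

*Proof.* The vector $w''=e^{-t}w'$ satisfies $e^{-2t}w\le w''\le w$. After sorting, it therefore satisfies Assumption 1, and $d(w'')=d$ by monotonicity and homogeneity. Relabel each point of $G_j$ as noise with probability $1-w_j''/w_j$. This turns the data into an instance with coefficients $w''$. ∎

## 5 Computational Illustrations

We evaluate the exponent for $k=2$. Appendix F shows that the maximum of $w_1+w_2$ on $\mathcal R_d$ is twice the central weight of the Gauss–Hermite rule with $2\lceil d/2\rceil$ nodes. The tabulated weights [20, Table 25.10], divided by $\sqrt\pi$, give the largest exponent at each noise level.

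| Nodes | Central weight | Noise $w_3$ between (rounded) | Largest $d(w)$ |
|---|---|---|---|
| 4 | 0.45412 | 0 and 0.0918 | 3 |
| 6 | 0.40883 | 0.0918 and 0.1823 | 5 |
| 8 | 0.37301 | 0.1823 and 0.2540 | 7 |
| 10 | 0.34464 | 0.2540 and 0.3107 | 9 |
| 12 | 0.32166 | 0.3107 and 1/3 | 11 |

Balanced mixtures are the hardest at every noise level. Any positive noise raises their exponent from the value 2 of [10] to at least 3. The coefficients $(0.34,0.335,0.325)$ are generic and have exponent 11.

The experiments of [1] use $(0.8,0.16,0.04)$, which has exponent 2. The introductory figures of [1] cross a threshold. The coefficients $(30,10,1)/41$ have exponent 2. The coefficients $(25,15,1)/41$ have exponent 3, because the central pair $(-0.72,1.223\ldots)$ shows that $(0.611,0.381)\in\mathcal R_2$.

## 6 Discussion

Imbalance makes the noisy 2-GMM easier. Under Assumption 1 alone, a quadratic sample size is attainable, and optimal for SQ algorithms, outside $\mathcal R_2$. Inside $\mathcal R_2$, the exponent climbs to 11.

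Our lower bounds cover SQ algorithms and low-degree tests. Such bounds are evidence of hardness and can fail to predict it; see [21]. The constants in the algorithm are very large, and the lower bound leaves out a null set of coefficients. For $k\ge3$, we do not know whether one can always take $\beta=0$ in (2).

## A Algorithms

**Selecting the covariance.** For each ordered pair $(\Sigma',\Sigma'')$ of candidates, take a test vector maximising $v^T\Sigma'v/v^T\Sigma''v$. Return the candidate $\hat\Sigma$ that minimises the maximum of $|\log(v^T\hat\Sigma v/\hat\sigma(v)^2)|$ over all test vectors.

**Selecting the means.** Work in coordinates where $\hat\Sigma=I$. Run LISTMEAN and let $\Pi$ project onto the span of its list. Keep a listed vector $\mu$ if at least $\bar wm$ points satisfy $\|\Pi x_i-\mu\|\le R_0$. Return $k$ kept vectors, with repetitions allowed, that cover all the kept vectors with the least radius.

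## B Proof of Lemma 3.5

We use two standard facts here and below. The three-term recurrence gives $|h_l(s)|\le(1+|s|)^l$. Hypercontractivity gives $\mathbb Ep(Z)^4\le9^d$ when $\deg p\le d$ and $\mathbb Ep(Z)^2=1$.

Fix $j$. By affine invariance, assume that component $j$ is $N(0,I)$, and normalise $\mathbb Ep^2=1$. Write $\hat{\mathbb E}F=\frac1m\sum_{i\in G_j}F(x_i)$ and $\delta'=\delta/4$.

Let $\mathbf H(x)$ be the vector of orthonormal Hermite polynomials on $\mathbb R^n$ of degree at most $d$. On the ball $\|x\|^2\le2n$, the first fact gives $\|\mathbf H(x)\|^2=O(n^d)$. The complement of the ball has exponentially small probability. With high probability it contains no point of $G_j$, and by Cauchy–Schwarz it contributes $o(1)$ to $\mathbb Ep^2$, uniformly in $p$. The matrix Chernoff bound for $\mathbf H\mathbf H^T$, truncated to the ball, therefore gives
$$|\hat{\mathbb E}p^2-w_j|\le\delta'\quad\text{for all }p.\tag{4}$$

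Let $K=9^d/\delta'$, so that $\mathbb E(p^2-K)_+\le\delta'$. The sets $E\cap\{p^2>t\}$ have VC dimension $O(n^d)$. Uniform convergence to accuracy $\delta'/K$, integrated over $t\in[0,K]$, gives
$$\big|\hat{\mathbb E}[1_E\min(p^2,K)]-w_j\mathbb E[1_E\min(p^2,K)]\big|\le\delta'\quad\text{for all }E,p.\tag{5}$$
Subtracting the case $E=\mathbb R^n$ from (4) shows that $\hat{\mathbb E}(p^2-K)_+\le3\delta'$. Together with (5), this proves (3). For $d=0$, we need only uniform convergence over cells, which have VC dimension $O(n)$. ∎

## C Proof of Lemma 3.6

Fix $\gamma\in(0,1]$ with $\Phi_d(w)\ge1+4\gamma$. By (3), the empirical second moment of $G_j$ about $\mu_j$ is at most $2\Sigma$. Lemma 3.4 then gives a constant $B\ge1$ such that, in every round,
$$\|\Sigma-I\|_F\le B,\qquad\sigma(v)\le B\|v\|,\qquad\mathrm{dist}(\mu_j,V)\le B.$$
We choose constants in the order $R,\Gamma,\eta,T,\Delta,\sigma_0,\delta$, none depending on $V$. We require $\Delta\le1$ and $\sigma_0\le\epsilon/4$, and set
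$$\ell=\epsilon\Delta,\qquad\tau=w_k\phi(R)\ell/(2B),\qquad\zeta=\sigma_0/B.$$
Consider a round in which every net vector has $\sigma(e)>\epsilon$. Decompose $u=u_V+u_\perp$ along $V$ and $V^\perp$.

**(i) Reduction to a plane.** Choose a net vector $e$ with $\big\|u_V-\|u_V\|e\big\|\le\zeta$. The unit vector $u'=\|u_V\|e+u_\perp$ satisfies $\sigma(u')\le2\sigma_0$ and $\|u'-e\|\le\sqrt2\|u_\perp\|$. Hence $\epsilon<2\sigma_0+\sqrt2B\|u_\perp\|$, and
$$\|u_\perp\|\ge\epsilon/(3B).\tag{6}$$

Put $\bar u=u_\perp/\|u_\perp\|$, $s=\langle\bar u,x\rangle$ and $y=\langle e,x\rangle/\sigma(e)$. Under component $j$, regressing $s$ on $y$ gives
$$y\sim N(\nu_j,1),\qquad s=a_j+\beta y+\xi,$$
where $\xi$ is a centred Gaussian independent of $y$. The slope $\beta$ does not depend on $j$, because the covariance is shared. We have $|\beta|\le B$ and $|a_j+\beta\nu_j|=|\langle\bar u,\mu_j\rangle|\le B$. Since $\langle u',x\rangle/\|u_\perp\|$ is $s$ plus a multiple of $y$, the standard deviation of $\xi$ is at most $6B\sigma_0/\epsilon$. Take $\sigma_0$ so small that $\Pr(|\xi|>\Delta)\le\Delta$, and take $\delta\le\Delta\tau$.

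**(ii) A slab with heavy atoms.** Let $F_j(y)=w_j\phi(y-\nu_j)\,\mathbf h(a_j+\beta y)\mathbf h(a_j+\beta y)^T$. By (2), $\int\|\sum_jF_j\|\ge1+4\gamma$. Since $|a_j+\beta y|\le B(1+|y-\nu_j|)$, there is a constant $R$ with
$$\sum_j\int_{|y-\nu_j|>R-1}\|F_j(y)\|\,dy\le\gamma.$$
Constants in $O(\Delta)$ below depend only on $w,d,B,R$.

The slabs for $e$ correspond to intervals $J$ of values of $y$, of common length $|J|\in[\ell/B,\Delta]$. Let $y_J$ be the midpoint of $J$, let $S_J$ be its set of sample indices, and let $\mathcal K_J=\{j:|y_J-\nu_j|\le R\}$. Then $\sum_J|J||\mathcal K_J|\le k(2R+1)$, and $F_j$ is $O(1)$-Lipschitz on $|y-\nu_j|\le R+1$. Let $p_J$ be the polynomial whose Hermite coefficients form a top unit eigenvector of $\sum_{j\in\mathcal K_J}F_j(y_J)$. It follows that
$$\sum_J\sum_{j\in\mathcal K_J}|J|\,w_j\phi(y_J-\nu_j)\,p_J(a_j+\beta y_J)^2\ge1+3\gamma-O(\Delta).\tag{7}$$

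For $j\in\mathcal K_J$, let $U_{jJ}$ consist of the $i\in G_j$ with $x_i$ in the cell $\{y\in J,\ |s-a_j-\beta y|\le\Delta\}$. By (3), both $|U_{jJ}|/m$ and $w_j\Pr_j(y\in J)+\delta$ equal
$$(1+O(\Delta))\,|J|\,w_j\phi(y_J-\nu_j).\tag{8}$$
On $U_{jJ}$ we have $p_J(s)^2\ge p_J(a_j+\beta y_J)^2-O(\Delta)$. Insert these estimates in (7), take $\Delta$ small, and use $\sum_J|S_J|\le m$. We obtain an interval $J$ such that, dropping the subscript $J$,
$$\sum_{j\in\mathcal K}\frac{|U_j|}{|S|}\min_{i\in U_j}p(s_i)^2\ge1+2\gamma.\tag{9}$$
By (8), $|S|\ge\tau m$, so THIN examines this slab.

**(iii) Each component is feasible.** Fix $j\in\mathcal K$. Let $z$ be the projection of $x$ onto $V^\perp$, and define a measure on $V^\perp$ by
$$\vartheta(\cdot)=\frac m{|U_j|}\Big(w_j\Pr\nolimits_j(y\in J,\ z\in\cdot)+\delta\Pr\nolimits_j(z\in\cdot)\Big).$$
Its mass is at most $1+\gamma$, by (8). Let $g^*=\sum_{|\alpha|\le2d}(\int h_\alpha\,d\vartheta)h_\alpha$, in the Hermite basis of $V^\perp$. Then $\mathbb Eg^*(Z)\le1+\gamma$. For every polynomial $P$ of degree at most $d$, (3) gives
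$$\frac1{|U_j|}\sum_{i\in U_j}P(z_i)^2\le\int P^2\,d\vartheta=\mathbb E[g^*(Z)P(Z)^2].$$

It remains to bound the norm of $g^*$. Conditioning on $y$ shifts the mean of $z$ by $(y-\nu_j)b$ and subtracts $bb^T$ from its covariance, where $b=\mathrm{Cov}(z,y)$ has norm at most $B$. So $\vartheta$ is a mixture of laws $N(\mu',\Sigma')$ with $\|\mu'\|\le B(R+2)$ and $\|\Sigma'-I\|_F\le B+B^2$. Under such a law, the Hermite generating function has expectation $\exp(\langle t,\mu'\rangle+t^T(\Sigma'-I)t/2)$. Therefore
$$\sum_{|\alpha|=l}(\mathbb Eh_\alpha)^2=l!\,\Big\|\sum_{i\le l/2}\frac{\mathrm{Sym}\big(\mu'^{\otimes(l-2i)}\otimes(\Sigma'-I)^{\otimes i}\big)}{2^i\,i!\,(l-2i)!}\Big\|_F^2.$$
Symmetrisation does not increase the Frobenius norm. By the triangle inequality, $\mathbb Eg^*(Z)^2\le\Gamma^2$ for some $\Gamma=\Gamma(B,R,d)$. Thus the uniform distribution $f^{(j)}$ on $U_j$ is feasible for (1).

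**(iv) Progress.** Let $(f,g)$ solve (1). The feasible set is convex, so $\langle f,f^{(j)}\rangle\ge\|f\|^2\ge1/|S|$. Equivalently, $\sum_{i\in U_j}f_i\ge|U_j|/|S|$ for every $j\in\mathcal K$. The sets $U_j$ are disjoint, so (1) and (9) give
$$\mathbb E\big[g(Z)\,p(\langle\bar u,Z\rangle)^2\big]\ge1+2\gamma.$$
Since $\mathbb Eg\le1+\gamma$ and $\mathbb Ep^2=1$, the two factors have covariance at least $\gamma$. Cauchy–Schwarz and the Gaussian Poincaré inequality yield
$$\gamma^2\le9^d\,\mathrm{Var}\big(\mathbb E[g(Z)\mid\langle\bar u,Z\rangle]\big)\le9^d\,\bar u^TW\bar u.$$

Put $\eta=\gamma^29^{-d}$. Since $\mathrm{tr}\,W\le2d\Gamma^2$, the projection of $\bar u$ onto the collected eigenvectors has squared norm at least $\kappa=\eta/(4d\Gamma^2)$. So the round multiplies $\|u_\perp\|^2$ by at most $1-\kappa$. Choose $T$ with $(1-\kappa)^{T-1}<(\epsilon/3B)^2$. By (6), some round must have a net vector with $\sigma(e)\le\epsilon$.

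Finally, a round adds at most $(3/\zeta)^{\dim V}/(\tau\kappa)$ dimensions. Hence all the nets have constant size. ∎

## D Proof of Theorem 3.1, Parts 1 and 3

Condition on the events of Lemmas 3.3 and 3.5, with $\delta\le w_*/(4k)$ sufficiently small.

**The scale estimate.** There are at most $(w_{k+1}+k\delta)m$ noise points. So any $\bar wm$ points include at least $(w_*-k\delta)m$ Gaussian points. By (3), an interval of length $l$ contains at most $(l/\sigma(v)+k\delta)m$ of their projections on $v$. This gives $\hat\sigma(v)\ge\sigma(v)$. Conversely, since $w_k>\bar w$, an interval of length $O(\sigma(v))$ contains $\bar wm$ projections from $G_k$. Hence, for a constant $B_2\ge1$,
$$\sigma(v)\le\hat\sigma(v)\le B_2\sigma(v)\quad\text{for all }v.\tag{10}$$

**The main loop.** Consider the matrix $H$ of Lemma 3.3 and let $\Sigma_0=H^{-1/2}\Sigma H^{-1/2}$. By (10), each update has $v^T\Sigma_0v\le\theta^2$. So $\mathrm{tr}(M\Sigma_0)\le1$ throughout. The matrix $A\Sigma A^T$ has the same spectrum as $\Sigma_0+\Sigma_0^{1/2}M\Sigma_0^{1/2}$, whence
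$$\|A\Sigma A^T-I\|_F\le B_0+1.\tag{11}$$

Let $t_i$ be the eigenvalues of $M$, with orthonormal eigenvectors $e_i$. At most $4B_0^2$ indices have $e_i^T\Sigma_0e_i<1/2$, and the eigenvalues at the other indices sum to at most 2. Therefore
$$\log\det(I+M)-\log\det(I+M/2)\le\sum_i\min(1,t_i)\le4B_0^2+2.$$
Also $v^T(I+M/2)^{-1}v\ge1$, so the rank-one term adds at least $\log(1+\theta^{-2}/2)$. Choose $\theta<1$ so that this is at least $4B_0^2+3$. Each update then increases $\log\det(I+M)$ by at least 1. By (11) and $H\preceq4^LI$,
$$\log\det(I+M)\le n\log(B_0+2)-\log\det\Sigma_0=O(nL).$$
So the loop records a candidate within its limit.

Apply Lemma 3.6 to $AX$ with $B_1=B_0+1$ and $\epsilon=\theta/B_2$. When the loop stops, no returned vector passes the test, so $A\Sigma A^T\succeq\sigma_0^2I$. With (11), the candidate $\Sigma^*=(A^TA)^{-1}$ is within a constant factor of $\Sigma$.

**Selecting the covariance.** By (10), $\Sigma^*$ has score $O(1)$, and hence so does $\hat\Sigma$. The two therefore agree within a constant factor on every test vector. The test vectors include the directions where their ratio is largest and smallest. So $\hat\Sigma$ is within a constant factor of $\Sigma$.

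**Selecting the means.** In coordinates where $\hat\Sigma=I$, each $\mu_j$ is within a constant $B_3$ of a listed vector. By (3),
$$\frac1m\sum_{j\le k}\sum_{i\in G_j}\|\Pi(x_i-\mu_j)\|^2=O(\mathrm{tr}(\Pi\Sigma))=O(1).$$
Thus all but $w_*m/4$ Gaussian points satisfy $\|\Pi(x_i-\mu_j)\|\le R_1$, for a constant $R_1$. Take $R_0=R_1+B_3$. Then the listed vector near each $\mu_j$ is kept. Conversely, the $\bar wm$ points near a kept vector include one of these Gaussian points, so the vector is within $2R_0$ of some $\mu_j$. In particular, $k$ kept vectors cover the others with radius $O(1)$, and the output is $O(1)$-accurate.

There are $O(nL)$ calls to THIN, each solving $O(1)$ programs of size $\mathrm{poly}(m)$. This proves part 1.

**Unlimited time.** Output any parameters under which some labelling makes the sample $(0,\delta)$-regular. The true parameters qualify. The proof of (10) applies to both sets of parameters, so their covariances agree within a constant factor.

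Suppose that a mean $\mu$ of one set is at Mahalanobis distance at least $R$ from every mean of the other. The points closer to $\mu$ than to all those means form a cell. By regularity under the first set, this cell holds a fraction at least $w_k-\delta-o_R(1)$ of the sample. Under the second, it holds at most $w_{k+1}+2k\delta+o_R(1)$. So $R=O(1)$, which proves part 3. ∎

## E Proof of Theorem 3.1, Part 2

**The instances.** As $w$ is generic, there are $a,\nu,\beta$ for which the integral in (2), at degree $d-1$, equals some $\kappa<1$. Let $r(y)$ be the integrand divided by $\kappa$. It is a positive probability density with sub-Gaussian tails. Put $\pi_j(y)=w_j\phi(y-\nu_j)/r(y)$ and
$$\mathcal F_y(P)=\mathbb EP(Z)-\sum_j\pi_j(y)P(a_j+\beta y).$$
Then $\mathcal F_y(p^2)\ge(1-\kappa)\mathbb Ep(Z)^2$ for $\deg p\le d-1$. Gauss quadrature for this positive definite functional gives a positive measure $Q_y$ with $d$ atoms, continuous in $y$, that represents $\mathcal F_y$ up to degree $2d-1$. Each node equals $\mathcal F_y(sp(s)^2)/\mathcal F_y(p^2)$ for its Lagrange polynomial $p$, and so is $O(1+|y|)$. Thus
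$$A_y=\sum_j\pi_j(y)\delta_{a_j+\beta y}+Q_y$$
is a probability measure, supported on $|s|\le O(1+|y|)$, that shares $2d-1$ moments with $N(0,1)$.

Fix a constant $\varsigma\in(0,1/(2C')]$ and let $b=\sqrt{1-\varsigma^2}$. For a unit vector $u\in\mathbb R^{n-1}$, let $P_u$ be the law of $(y,z)$, where
$$y\sim r,\qquad s\sim A_y,\qquad z\sim N(bsu,\ I-b^2uu^T).$$
Atom $j$ is used with probability $w_j$. Given this event, $y\sim N(\nu_j,1)$ and $s=a_j+\beta y$. So $(y,z)$ is then Gaussian, with a covariance $\Sigma_u\succ0$ that does not depend on $j$. Hence $P_u$ is a noisy $k$-GMM with coefficients $w$.

Let $P_0=r\otimes N(0,I)$. Then
$$\frac{dP_u}{dP_0}=1+\sum_{l\ge2d}c_l(y)h_l(\langle u,z\rangle),\qquad c_l(y)=b^l\!\int h_l\,dA_y,\qquad|c_l(y)|\le\big(O(1+|y|)\big)^l.\tag{12}$$

**Queries.** Let $c=\epsilon/(9d)$, and let $\tau=n^{-(d-\epsilon)/2}$ be the tolerance. Put $\Lambda_u=1_{|y|\le n^c}(dP_u/dP_0-1)$. In $L^2(P_0)$, whenever $|\langle u,u'\rangle|\le n^{2c-1/2}$, we have
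$$|\langle\Lambda_u,\Lambda_{u'}\rangle|\le\sum_{l\ge2d}\big(O(n^{2c})\,|\langle u,u'\rangle|\big)^l=O(n^{8cd-d})=o(\tau^2).$$
Independent uniform $u,u'$ violate this condition with probability at most $2e^{-n^{4c}/4}$. Given $y$ with $|y|\le n^c$, the law of $\langle u,z\rangle$ is a mixture of laws $N(t,\varsigma^2)$ with $|t|=O(n^c)$. A Gaussian integral then gives $\|\Lambda_u\|^2\le e^{O(n^{2c})}$.

Fix a query $\psi$. Suppose that $U=\{u:\langle\psi,\Lambda_u\rangle>\tau/2\}$ has measure $\alpha>0$. By Cauchy–Schwarz,
$$\tau^2/4\le\big\|\mathbb E[\Lambda_u\mid u\in U]\big\|^2\le o(\tau^2)+2\alpha^{-2}e^{-n^{4c}/4+O(n^{2c})}.$$
Thus $\alpha\le e^{-n^{3c}}$, and the same holds for $-\psi$. The event $|y|>n^c$ has probability $o(\tau)$. So, for uniform $u$, the answers $\mathbb E_{P_0}\psi$ are valid for all $\exp(n^c)$ queries with probability $1-o(1)$. The output produced from these answers is independent of $u$.

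**The output.** The linear form $\langle u,z\rangle-b\beta y$ has variance $\varsigma^2$ under $\Sigma_u$, and at least $1-\langle u,u'\rangle^2$ under $\Sigma_{u'}$. An output that is $C'$-accurate for both $u$ and $u'$ therefore forces $1-\langle u,u'\rangle^2\le C'^2\varsigma^2\le1/4$. So a fixed output is accurate for an exponentially small fraction of $u$. ∎

**Low-degree tests.** The same instances are hard for low-degree tests. Take $m\le n^{d-\epsilon}$ samples and average their likelihood ratio over $u$. Project it onto functions of degree at most $D=n^c$ in the $z_i$, with arbitrary dependence on the $y_i$. By (12), the squared norm of the projection is
$$\sum_{l_1+\dots+l_m\le D}\mathbb E\langle u,u'\rangle^{l_1+\dots+l_m}\prod_i\mathbb E\,c_{l_i}(y)^2,$$
where $c_0=1$ and each non-zero $l_i$ is at least $2d$. At most $2^tm^{t/2d}$ terms have total degree $t$, and each is at most $(O(D))^t(D/(n-1))^{t/2}$. The sum is therefore at most
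$$1+\sum_{t\ge1}\big(O(D^{3/2}n^{-\epsilon/2d})\big)^t=1+o(1).$$

## F Proof of Theorem 3.2

Fix $d\ge2$ and write $\omega=\omega_d$.

**(i) The quadrature rules.** Let $\xi_i$ be the zeros of $\mathrm{He}_d$, and put
$$r(x)=\frac{\mathrm{He}_{d+1}(x)}{\mathrm{He}_d(x)}=x-\sum_i\frac1{x-\xi_i}.$$
This function is odd and increases between its poles. The Hermite recurrences and the Christoffel–Darboux formula give
$$r'=r^2-xr+d+1,\qquad\mathbf h(x)^T\mathbf h(x')=h_d(x)h_d(x')\frac{r(x)-r(x')}{x-x'}.\tag{13}$$
For real $t$, the $d+1$ solutions of $r(x)=t$ therefore have orthogonal vectors $\mathbf h(x)$. With weights $\omega(x)$, they form a quadrature rule that is exact up to degree $2d$.

Differentiating $1/\omega=h_d^2r'$ and using (13) gives
$$-\omega'/\omega=v,\qquad\text{where }v(x)=x-r(x)/r'(x).$$
For $x>0$, the function $r(x)/x=1-\sum_i(x^2-\xi_i^2)^{-1}$ has positive derivative, and $v(x)=x$ at a pole. So $v(x)$ has the sign of $x$, and $\omega$ is even and strictly decreasing in $|x|$. In particular, for any $k$,
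$$\Phi_d(w)\ge\frac{w_1}{\omega_d(0)}=w_1\sum_{i\le d/2}\binom{2i}i4^{-i}.$$
The right side tends to infinity with $d$, so $d(w)$ is finite.

Write $r=\tan\vartheta$, with $\vartheta$ smooth and $\vartheta'>0$. Central pairs are the solutions of $\vartheta(b)-\vartheta(a)=\pi$ with $a\le0\le b$. Let $b_0$ be the least positive zero of whichever of $\mathrm{He}_d,\mathrm{He}_{d+1}$ is odd. The central pairs form a smooth arc from $(-b_0,0)$ to $(0,b_0)$, along which both coordinates increase.

**(ii) A vector $\pi\in\mathbb R_+^2$ lies in $\mathcal R_d$ if and only if $\rho_d(\pi,s)\le1$ for some $s$.** If $\pi\le(\omega(a),\omega(b))$ for a central pair, take $s=(a,b)$ and use orthogonality.

Conversely, suppose that $\rho_d(\pi,s)\le1$ and $\pi\notin\mathcal R_d$. Then $\pi_j\le\omega(s_j)\le\omega(0)$. Comparing with the two ends of the arc gives $\pi_j>\omega(b_0)$ for both $j$. So the ray through $\pi$ meets the curve $(\omega(a),\omega(b))$, at a point with $\omega(a)<\pi_1$ and $\omega(b)<\pi_2$. Moving this point slightly, we may assume that $r(a)$ is finite. By monotonicity, $|s_1|<|a|$ and $|s_2|<b$. After replacing $s$ by $-s$ if necessary, both $s_j$ lie in $[a,b]$.

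Let $p$ have degree at most $d$, equal 1 at $a$ and $b$, and vanish at the other $d-1$ nodes. Then $p\ge1$ on $[a,b]$, as observed by Erdős and Turán [18]. Indeed, $p$ has at most one further zero, which is real and, by parity, lies outside $[a,b]$. So $\log p$ is concave on $[a,b]$. Now
$$\sum_j\pi_jp(s_j)^2\ge\pi_1+\pi_2>\omega(a)+\omega(b)=\mathbb Ep(Z)^2,$$
which is a contradiction.

**(iii) A bound on central pairs.** Suppose that $t=r(a)=r(b)$ is finite. The polynomial $(x-a)(x-b)(c_0+c_1x)^2$ is non-negative at every node, and the rule is exact in degree 4. Hence
$$\begin{pmatrix}1+ab&-(a+b)\\-(a+b)&3+ab\end{pmatrix}\succeq0.$$
It follows that $-1\le ab\le0$, that $(b-a)^2\le3+(ab)^2$, and that $a^2+b^2\le3+ab(2+ab)$. Therefore
$$b-a\le2,\qquad a^2+b^2\le3.\tag{14}$$

**(iv) Convexity.** Along the arc, $\omega(a)$ increases and $\omega(b)$ decreases. It suffices to show that $|d\omega(b)/d\omega(a)|$ is non-decreasing. This slope is continuous in the interior of the arc, so we may work where $t$ is finite and use $t$ as the parameter.

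For a node $x=x(t)$, put $q=\dot x=1/(t^2-xt+d+1)$. By (14), $0<q\le1/(d+1-x^2/4)\le4/9$ at both $a$ and $b$. We have $v=x-tq$, and
$$\dot\omega=-\omega qv,\qquad\dot q=q^2\big(v-2t(1-q)\big),\qquad\dot v=-t\dot q.$$
Consequently,
$$\frac d{dt}\log|\dot\omega|=-t(2q-q^2)+\frac{2t^2q^2(1-q)}v.$$

Use subscripts for the values at $a$ and $b$, and put $A=\sqrt{1-q_a}$ and $B=\sqrt{1-q_b}$. Since $q_b-q_a=tq_aq_b(b-a)$ and $v_a<0<v_b$,
$$\frac d{dt}\log\Big|\frac{\dot\omega_b}{\dot\omega_a}\Big|=t^2\Big[\frac{2q_a^2A^2}{|v_a|}+\frac{2q_b^2B^2}{v_b}-q_aq_b(b-a)(A^2+B^2)\Big].$$
Moreover, $|v_a|+v_b=(b-a)(1-t^2q_aq_b)\le2$. By Cauchy–Schwarz and (14), the bracket is at least
$$(q_aA+q_bB)^2-2q_aq_b(A^2+B^2)=(A-B)^2\big[(A^2+AB+B^2-1)^2-2q_aq_b\big].$$
As $A^2,B^2\ge5/9$, the last factor is at least $4/9-32/81>0$. So $\mathcal R_d$ is convex.

**(v) The formula for $\Phi_d$.** By (ii) and homogeneity, $\min_s\rho_d(\pi,s)$ is the gauge $\min\{t:\pi\in t\mathcal R_d\}$. By (iv), this gauge is sublinear. Since $\int w_j\phi(y-\nu_j)\,dy=w_j$, every integral in (2) is at least the gauge of $w$. Equality is attained with $\nu=0$ and $\beta=0$.

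**(vi) The values of the exponent.** We have $\omega_2(x)=2/(3+x^4)$. So $w_1>2/3$ implies $w\notin\mathcal R_2$.

The region $\mathcal R_d$ is convex and symmetric, so $w_1+w_2$ attains its maximum on the diagonal, at the central pair $(-\xi,\xi)$. Since $r$ is odd, $\xi$ is the least positive zero of whichever of $\mathrm{He}_d,\mathrm{He}_{d+1}$ is even. Then $\omega_d(\xi)$ is the central weight of the Gauss–Hermite rule with $2\lceil d/2\rceil$ nodes.

For $d=11$, this weight is $0.32166\ldots<1/3$. Assumption 1 forces $w_1+w_2>2/3$, so $d(w)\le11$. For $d=10$, the weight is $0.34464\ldots>1/3$. So every $w$ with $1/3<w_2<w_1<0.3446$ satisfies Assumption 1, is generic, and has $d(w)=11$.

**(vii) The means alone.** By (v), Appendix E may take $\nu=0$ and $\beta=0$, with $a_1\ne a_2$. Then $\mu_j=(0,ba_ju)$ and $\Sigma_u\preceq I$. The separation $\lambda=b^2(a_1-a_2)^2/\varsigma^2$ is as large as we wish.

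Choose $j$ with $a_j\ne0$, and let $\hat\mu$ be within Mahalanobis distance $C'$ of $\mu_j$. Then $\|\hat\mu\|\le|a_j|+C'$, and for small $\varsigma$,
$$|\langle\hat\mu,(0,u)\rangle|\ge b|a_j|-C'\varsigma\ge|a_j|/2.$$
A fixed vector has these two properties for only an exponentially small fraction of $u$. The argument of Appendix E now applies unchanged. ∎
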